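\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\title{Quasi-Concavity, Binary Decisions, and the\\ Strategy-Proof Aggregation of Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of $N\ge2$ agents shares a continuous payoff function on a compact set of actions and finitely many states. Its members hold private beliefs from a relatively open convex set. We determine when the committee has an anonymous, ex ante efficient and strategy-proof rule, with lotteries allowed. It has one if and only if the value function is, up to an affine term, an integral of values of binary decisions whose indifference hyperplanes satisfy a crossing condition. For even $N$, no two may cross. For odd $N$, any three that cross pairwise must share a flat of codimension two. Apart from ties, every such rule is quota voting on binary decisions. For finite action sets in which every action is uniquely optimal under some belief, the condition for even $N$ is quasi-concavity on a tree. For convex action sets in which every relatively interior action is uniquely optimal under some belief, it is quasi-concavity on an interval.
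\end{abstract}

\section*{}

This note determines the decision problems in which a committee with common payoffs and private beliefs has an anonymous, efficient and strategy-proof rule. The starting point is \citet{chen2026}, who characterizes one-dimensional problems whose expected payoff is quasi-concave under every belief. In such a problem a committee can use a median rule \citep{moulin1980}. We ask how far quasi-concavity is necessary. Throughout, there are finitely many states, the action set is compact, payoffs are continuous, and beliefs range over a relatively open convex set. Rules may use lotteries, and efficiency is ex ante. We impose no continuity on the rule, and it may use all of the information in the reported beliefs.

There are three results. First, such a rule exists if and only if the problem splits into binary decisions in a way that has rank at most one, for a committee of even size, or rank at most two, for a committee of odd size at least three. The rank measures how the indifference hyperplanes of the binary decisions cross. Second, apart from ties, all such rules are quota votes on binary decisions, and we identify the quotas that work. Third, for finite or convex action sets, rank at most one is equivalent to quasi-concavity on a tree or an interval, provided that every action (in the convex case, every relatively interior action) is uniquely optimal under some belief.

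The roles of parity and of dimension two are known in particular models. \citet{kim1984} and \citet{peters1992} study deterministic rules for Euclidean preferences, and we use the theorem of the latter in our proof. \citet{nehring2007} show that efficiency leads to near-dictatorship or to median spaces of dimension at most two, for deterministic rules on finite generalized single-peaked domains. In these papers the geometry of preferences is assumed. In the converse direction, \citet{chatterji2013} and \citet{chatterji2022} derive a weakening of single-peakedness from the existence of an anonymous, unanimous and strategy-proof rule that depends only on top choices, on finite domains satisfying connectedness conditions. Here the geometry is derived for an arbitrary compact decision problem and for every committee size.

\section{Basic Setting}

Let $\Theta$ be a finite set of states, $A$ a compact metric space of actions, and $u:A\times\Theta\to\R$ continuous. Beliefs range over a relatively open convex set $\Omega$ of distributions on $\Theta$, for example all beliefs with full support. Using affine coordinates, we regard $\Omega$ as a bounded open convex subset of $\R^d$, with $d\ge1$.

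The expected payoff $u(a,x)$ is affine in the belief $x$. We identify a lottery over actions with its expected payoff function. The lotteries thus form the compact convex set $X:=\conv\{u(a,\cdot)\mid a\in A\}$ of affine functions. The \emph{value function} is $V(x):=\max_{\zeta\in X}\zeta(x)$. By the subdifferential formula for a maximum, every affine function $\zeta$ satisfies
\begin{equation}\label{eq:support}
\zeta\le V\text{ on }\Omega\ \text{ and }\ \zeta(z)=V(z)\text{ for some }z\in\Omega\quad\Longrightarrow\quad\zeta\in X.
\end{equation}
A belief is \emph{regular} if $V$ is differentiable there, or equivalently if all optimal actions have the same payoff function. Almost every belief is regular.

There are $N\ge2$ agents. A \emph{rule} assigns a lottery $f_p\in X$ to each profile $p=(p_1,\ldots,p_N)\in\Omega^N$. A profile is regular if every $p_i$ is.

\begin{definition}
A rule is \emph{admissible} if it is
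(i) \emph{anonymous}: $f_p$ is unchanged when the agents are permuted;
(ii) \emph{efficient}: for every $p$, no $\zeta\in X$ has $\zeta(p_i)>f_p(p_i)$ for all $i$; and
(iii) \emph{strategy-proof}: $f_p(p_i)\ge f_{(q,p_{-i})}(p_i)$ for all $p$, $i$ and $q\in\Omega$.
\end{definition}

By the minimax theorem, efficiency at $p$ is equivalent to
\begin{equation}\label{eq:eff}
f_p(z)=V(z)\quad\text{for some }z\in\conv\{p_1,\ldots,p_N\}.
\end{equation}
Adding the boundary of $\Omega$ would not affect existence. To extend an admissible rule, move every report a fraction $\varepsilon$ of the way toward a fixed point of $\Omega$ and take a pointwise cluster point as $\varepsilon\to0$.

Let $\cH$ be the set of affine functions $h$ with $|\nabla h|=1$ that vanish somewhere in $\Omega$. We view $h$ as a \emph{binary decision}: adopting it pays $h(x)$ and rejecting it pays zero, so its value is $h(x)^+$. Fix $o\in\Omega$ and let $\cH_o:=\{h\in\cH\mid h(o)\le0\}$. This only fixes orientations, since $h^+$ and $(-h)^+$ differ by an affine function. Two binary decisions \emph{cross} if their zero sets are distinct hyperplanes that meet in $\Omega$. By convexity, this holds whenever the pair takes all four strict sign patterns on $\Omega$.

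\begin{definition}
A \emph{binary decomposition} of the problem is a nonnegative Radon measure $\mu$ on $\cH_o$ such that, for some affine $\zeta_0$,
\begin{equation}\label{eq:dec}
V(x)=\zeta_0(x)+\int h(x)^+\,d\mu(h)\qquad\forall x\in\Omega.
\end{equation}
Its \emph{rank} is the largest number of linearly independent, pairwise crossing functions in $\supp\mu$. The rank of the problem is the least rank of a binary decomposition, and is infinite if there is none.
\end{definition}

The integral in \eqref{eq:dec} is finite for every Radon measure, because the functions in $\cH$ that vanish somewhere on the segment $[o,x]$ form a compact set. Rank at most one means that no two hyperplanes in the support cross. Rank at most two means that any three that cross pairwise contain a common flat of codimension two.

\section{Equivalence between Admissibility and Low Rank}

\begin{proposition}\label{prop:main}
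If $N$ is even, an admissible rule exists if and only if the problem has rank at most one. If $N\ge3$ is odd, an admissible rule exists if and only if the problem has rank at most two.
\end{proposition}

We obtain this from a description of the admissible rules. Split a binary decomposition into nonnegative measures, $\mu=\mu_1+\cdots+\mu_N$. The associated \emph{quota scheme} adopts the decisions in $\mu_k$ when at least $k$ agents favor them:
\begin{equation}\label{eq:quota}
f_p=\zeta_0+\sum_{k=1}^N\int\one\bigl\{\#\{i\mid h(p_i)>0\}\ge k\bigr\}\,h\,d\mu_k(h).
\end{equation}
Adopting $h$ takes $k$ votes exactly when rejecting it takes $N+1-k$. We therefore let $\Sigma$ consist of the pairs $(h,k)$ and $(-h,N+1-k)$ with $h\in\supp\mu_k$ and $1\le k\le N$.

\begin{proposition}\label{prop:quota}
For a quota scheme, the following are equivalent.
\begin{enumerate}
\item[(i)] It is an admissible rule.
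\item[(ii)] It satisfies \eqref{eq:eff} at every regular profile.
\item[(iii)] The decomposition $\mu$ has rank at most two, and $k+k'>N$ for all $(h,k),(h',k')\in\Sigma$ such that $h$ and $h'$ either cross or are nowhere both nonnegative on $\Omega$.
\end{enumerate}
Under these conditions, $k=k'=(N+1)/2$ whenever $(h,k),(h',k')\in\Sigma$ and $h,h'$ cross.
\end{proposition}

\begin{proposition}\label{prop:rules}
Every admissible rule coincides with a quota scheme at all regular profiles. In particular, a problem with an admissible rule has a binary decomposition.
\end{proposition}

Condition (iii) is an intersection property of the kind introduced by \citet{barbera1997}. Proposition~\ref{prop:rules} is the main step. It is in the tradition of \citet{gibbard1977}, who writes strategy-proof ordinal rules on the unrestricted domain as mixtures of one-agent rules and binary votes; see \citet{rows2026} for restricted ordinal domains. Here there may be a continuum of actions, reports are cardinal, and the binary decisions have to be constructed from the rule.

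\begin{proof}[Proof of Proposition~\ref{prop:main}, given Propositions~\ref{prop:quota} and~\ref{prop:rules}]
An admissible rule yields a quota scheme satisfying (ii). Its decomposition has rank at most two. If $N$ is even, then $(N+1)/2$ is not a quota, so there is no crossing.

Conversely, if $N$ is odd and $\mu$ has rank at most two, put $\mu_{(N+1)/2}=\mu$. Then $k+k'=N+1$ throughout $\Sigma$, and (iii) holds. If $\mu$ has rank at most one, put $\mu_N=\mu$. Then $k+k'\le N$ forces $k=k'=1$, in which case $h$ and $h'$ are both nonnegative at $o$. Again (iii) holds.
\end{proof}

\subsection{Efficient Quota Schemes}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
Clearly (i) implies (ii). Assume (ii), and let $z$ satisfy \eqref{eq:eff} at a regular profile $p$. Each integrand in \eqref{eq:quota} is at most $h^+$, so equality must hold at $z$ for $\mu_k$-almost every $h$. It follows that
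\begin{equation}\label{eq:win}
(h,k)\in\Sigma\ \text{ and }\ \#\{i\mid h(p_i)>0\}\ge k\quad\Longrightarrow\quad h(z)\ge0.
\end{equation}
Indeed, if $h(z)<0$, equality fails on a neighborhood of $h$ with positive $\mu_k$-measure, or on a neighborhood of $-h$ with positive $\mu_{N+1-k}$-measure.

Take $(h,k),(h',k')$ as in (iii). There are regular beliefs $x,y$ with $h(x)>0$ and $h'(y)>0$ such that $h$ and $h'$ are nowhere both nonnegative on $[x,y]$. Only the crossing case needs an argument: there, choose $x$ and $y$ near a common zero, with $(h,h')$ close to $\varepsilon(1,-2)$ and $\varepsilon(-2,1)$, respectively. If $k+k'\le N$, placing $k$ agents at $x$ and the others at $y$ contradicts \eqref{eq:win}. Hence $k+k'>N$. When $h$ and $h'$ cross, we may apply this to all four choices of signs, and obtain
\[
\min\{k,N+1-k\}+\min\{k',N+1-k'\}\ge N+1.
\]
Thus $k=k'=(N+1)/2$.

Now suppose $h_1,h_2,h_3\in\supp\mu$ are linearly independent and cross pairwise. Then $N$ is odd and $(\pm h_s,(N+1)/2)\in\Sigma$ for each $s$. By independence, there is $q_s\in\Omega$ at which $h_s$ is nonzero and the other two functions vanish. Choose signs so that $h_s(q_s)<0$. Perturb each $q_s$ to a regular belief at which the other two functions are positive and $h_1+h_2+h_3$ is still negative. Place $1$, $(N-1)/2$ and $(N-1)/2$ agents at these three beliefs. Each $h_s$ has a majority, while $h_1+h_2+h_3<0$ on the convex hull of the profile. This contradicts \eqref{eq:win} and proves (iii).

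Finally, assume (iii). A quota scheme is anonymous, satisfies the incentive inequalities decision by decision, and has $f_p\le V$. By \eqref{eq:support}, it suffices to prove \eqref{eq:eff} at an arbitrary profile $p$. Let $B:=\conv\{p_1,\ldots,p_N\}$. Call $(h,k)\in\Sigma$ \emph{winning} if $h(p_i)\ge0$ for at least $k$ agents. Any $z\in B$ at which all winning functions are nonnegative satisfies \eqref{eq:eff}.

Suppose there is no such $z$. By compactness, there is a minimal finite family of winning pairs $(h_1,k_1),\ldots,(h_r,k_r)$ whose functions are nowhere all nonnegative on $B$. Clearly $r\ge2$. By minimality, there are $q_t\in B$ with $h_s(q_t)\ge0$ for all $s\ne t$. By the minimax theorem, some nonnegative combination of the $h_s$ is negative on $B$, and evaluation at the $q_t$ shows that all its weights are positive. Rescale the $h_s$ so that the weights equal one.

The matrix $G:=(h_s(q_t))_{s,t}$ has nonnegative off-diagonal entries and negative column sums. For large $c$, the matrix $I+G/c$ is nonnegative with column sums below one. Hence $G$ is invertible, and
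\[
-G^{-1}=c^{-1}\sum_{j\ge0}(I+G/c)^j
\]
has nonnegative entries. In particular, the $h_s$ are linearly independent. If $r\ge3$, column $t$ of $-G^{-1}$, normalized to sum to one, gives a convex combination of $q_1,\ldots,q_r$ at which every $h_s$ with $s\ne t$ vanishes. So the $h_s$ cross pairwise, contradicting the rank bound.

If $r=2$, no agent has both functions nonnegative, so $k_1+k_2\le N$. By (iii), $h_1$ and $h_2$ do not cross, and both are nonnegative at some $q_0\in\Omega$. Give weight $1$ to $q_0$ and the nonnegative weights $-G^{-1}(h_1(q_0),h_2(q_0))^\top$ to $q_1,q_2$. After normalization, this gives a common zero of $h_1$ and $h_2$ in $\Omega$. So they cross, a contradiction.
\end{proof}

\subsection{The Influence of One Agent}

We now prove Proposition~\ref{prop:rules}. Fix an admissible rule $f$. We show that an agent's influence is bounded by the curvature of $V$, that at almost every point it is the influence of a pivotal voter, and that the local votes extend along entire hyperplanes.

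Write $f_p(x)=c(p)+\phi(p)\cdot x$ and $F_i(p):=f_p(p_i)$. By strategy-proofness, $F_i$ is convex in $p_i$, with subgradient $\phi(p)$.

The rule is Lebesgue measurable. To see this, suppose it is measurable in $(p_1,\ldots,p_{i-1})$ for all fixed values of the other reports. Since $F_i$ is continuous in $p_i$, it is measurable in $(p_1,\ldots,p_i)$, and so are its one-sided partial derivatives in $p_i$. These bracket the coordinates of $\phi$ and agree almost everywhere. Hence $\phi$ and $c=F_i-\phi\cdot p_i$ are measurable in $(p_1,\ldots,p_i)$, which completes the induction.

Derivatives below are taken in the sense of distributions. Let $J_i:=D_{p_i}\phi=D^2_{p_i}F_i$. This is a Radon measure with values in the symmetric positive semidefinite matrices. Differentiating $c=F_i-\phi\cdot p_i$ gives
\begin{equation}\label{eq:env}
\nabla_{p_i}c=-J_i\,p_i.
\end{equation}
So far we have used only local boundedness and the incentive inequalities.

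Let $\nu$ be Lebesgue measure on $\Omega$ plus the singular part of $\tr D^2V$, and write $D^2V=M(x)\,\nu(dx)$. We study $J:=J_1$ in the coordinates $x:=p_1$ and $w:=(w_2,\ldots,w_N)$, where $w_j:=p_j-p_1$. Superscripts $l,m,n$ denote coordinates, and $\preceq$ is the semidefinite order.

\begin{lemma}\label{lem:influence}
The measure $J$ extends to a measure $P(x,w)\,\nu(dx)\,dw$ on $\Omega\times(\R^d)^{N-1}$, where $0\preceq P(x,w)\preceq M(x)$. Up to null sets, $P$ is invariant under dilations of $w$ and permutations of the $w_j$. Moreover, for all $j\ge2$,
\begin{equation}\label{eq:pde}
w_j\cdot\nabla_{w_j}J=0,\qquad
\frac{\partial J^{lm}}{\partial w_j^n}=\frac{\partial J^{ln}}{\partial w_j^m},\qquad
\frac{\partial J^{lm}}{\partial x^n}=\frac{\partial J^{ln}}{\partial x^m}.
\end{equation}
\end{lemma}

Cross derivatives of smooth strategy-proof rules were studied by \citet{barbera1998}. The bound $P\preceq M$ is a differential way of saying that an agent's menu is a Minkowski summand of the feasible set. \citet{chenwang2026} use such summands to study rules on strictly convex frontiers.

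\begin{proof}
For $j\ge2$, the tensor $T^{lmn}:=\partial^2\phi^l/\partial p_1^m\partial p_j^n$ is symmetric in $(l,m)$ and in $(l,n)$, hence in all indices. Computing $\partial^2c/\partial p_1^m\partial p_j^n$ in two ways from \eqref{eq:env} gives $\sum_l w_j^lT^{lmn}=0$. This proves the first two identities on the original domain. The third follows because $\partial/\partial x^n=\sum_i\partial/\partial p_i^n$, and each $\partial J^{lm}/\partial p_i^n$ is symmetric in $(m,n)$.

For a test function $\psi$ on $\Omega\times(\R^d)^{N-1}$, put $\psi_\varepsilon(x,w):=\varepsilon^{-d(N-1)}\psi(x,w/\varepsilon)$. For small $\varepsilon$ it is supported in the original domain, and
\[
\varepsilon\frac{d}{d\varepsilon}\langle J,\psi_\varepsilon\rangle=\langle w\cdot\nabla_wJ,\psi_\varepsilon\rangle=0.
\]
Define $\langle J,\psi\rangle$ to be this constant value. Since $\Omega$ is convex, the original domain is stable under contractions of $w$, so this extends $J$. The extension is invariant under dilations and satisfies \eqref{eq:pde}. By anonymity, it is invariant under permutations.

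Now take $\psi=\eta(x)\rho(w)$, with $\eta,\rho\ge0$ and $\int\rho=1$. Since $J\preceq\sum_iJ_i=D_x\phi$,
\[
0\preceq\langle J,\psi\rangle\preceq-\iint\phi(x,x+\varepsilon w_2,\ldots,x+\varepsilon w_N)\otimes\nabla\eta(x)\,\rho(w)\,dx\,dw.
\]
By \eqref{eq:eff}, the value of $\phi$ in the integrand is a subgradient of $V$ at a point within $O(\varepsilon)$ of $x$. It tends to $\nabla V(x)$ when $x$ is regular. The right side therefore tends to $\langle D^2V,\eta\rangle$. Thus $0\preceq J\preceq M(x)\,\nu(dx)\,dw$, and the Radon--Nikodym theorem gives $P$.
\end{proof}

\subsection{Local Votes}

We use three published results.
\begin{enumerate}
\item[(A)] \emph{Alexandrov's theorem} \citep[Theorem 14.25]{villani2009}. For Lebesgue-almost every $x$, we have $V(x+v)=V(x)+\nabla V(x)\cdot v+\frac12v\cdot M(x)v+o(|v|^2)$, and all subgradients of $V$ at $x+v$ are within $o(|v|)$ of $\nabla V(x)+M(x)v$.
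\item[(B)] \emph{The rank-one theorem} \citep{alberti1993}. For a map of locally bounded variation, the density of the singular part of its derivative with respect to the total variation of that part has rank one almost everywhere. Applied to $\nabla V$, this says that $M$ has rank one almost everywhere for the singular part of $\nu$.
\item[(C)] \emph{Euclidean location} \citep{peters1992}. Let $r,N\ge2$, and let $G:(\R^r)^N\to\R^r$ be anonymous, Pareto optimal and strategy-proof for agents who minimize Euclidean distance to their own points. Then $r=2$, $N$ is odd, and $G$ is the coordinatewise median for some pair of orthogonal axes. Pareto optimality here means that the outcome lies in the convex hull of the reports.
\end{enumerate}

Let $\Sp$ be the unit sphere of $\R^d$. For $e\ne0$ and a test function $\rho$, define
\[
\kappa(e,w):=1+\#\{j\ge2\mid e\cdot w_j>0\},\qquad
\widehat\rho_k(e):=\int\one\{\kappa(e,w)=k\}\,\rho(w)\,dw.
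\]
Thus $\kappa(e,w)$ is the quota at which agent 1 is pivotal on the hyperplane through her belief with normal $e$. For almost every $w$, we have $\kappa(-e,w)=N+1-\kappa(e,w)$.

\begin{lemma}\label{lem:local}
There are nonnegative Radon measures $\lambda_1,\ldots,\lambda_N$ on $\Omega\times\Sp$ such that the reflection $e\mapsto-e$ carries $\lambda_k$ to $\lambda_{N+1-k}$ and, for all test functions $\eta(x)$ and $\rho(w)$,
\begin{equation}\label{eq:flags}
\langle J,\eta\rho\rangle=\sum_{k=1}^N\int\eta(x)\,\widehat\rho_k(e)\,e\otimes e\;d\lambda_k(x,e).
\end{equation}
\end{lemma}

\begin{proof}
We claim that for $\nu$-almost every $x$ there are $e_1,e_2\in\Sp$ and numbers $\alpha_{s,k}\ge0$ with
\begin{equation}\label{eq:pointwise}
P(x,w)=\sum_{s=1}^2\alpha_{s,\kappa(e_s,w)}\;e_s\otimes e_s\qquad\text{for almost every }w.
\end{equation}
Testing against a countable dense family shows that, for $\nu$-almost every $x$, the function $P(x,\cdot)$ satisfies the first two identities in \eqref{eq:pde} and is symmetric in the $w_j$.

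\emph{Case 1: the matrix $M(x)$ has rank at most one.} Since $0\preceq P\preceq M$, we have $P(x,w)=\alpha(w)\,e\otimes e$ for a fixed unit vector $e$ and a bounded $\alpha\ge0$. The second identity says that $\alpha$ depends only on the numbers $e\cdot w_j$. The first says that it depends only on their signs. By symmetry, it depends only on $\kappa(e,w)$. This gives \eqref{eq:pointwise}.

\emph{Case 2: the matrix $M:=M(x)$ has rank $r\ge2$.} By (B), we may discard a Lebesgue-null set of such $x$. So assume that (A) holds at $x$. By differentiation of measures, we may also assume that
\begin{equation}\label{eq:lebesgue}
\varepsilon^{-d}\iint\eta\Bigl(\frac{x'-x}{\varepsilon}\Bigr)\rho(w)P(x',w)\,dw\,\nu(dx')\longrightarrow\int\eta\cdot\int\rho(w)P(x,w)\,dw
\end{equation}
as $\varepsilon\to0$, for all test functions $\eta$ and a countable dense set of test functions $\rho$.

Write $M=L^\top L$ with $L:\R^d\to\R^r$ onto. For $y\in(\R^d)^N$ and small $\varepsilon$, consider the profile $p=(x+\varepsilon y_i)_i$. Let $x+\varepsilon z_\varepsilon(y)$ satisfy \eqref{eq:eff} at $p$. Then $z_\varepsilon(y)\in\conv\{y_1,\ldots,y_N\}$, and by anonymity we can choose $z_\varepsilon$ symmetric in the agents. Since $f_p$ supports $V$ at $x+\varepsilon z_\varepsilon(y)$, (A) gives, locally uniformly in $y$ and $v$,
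\begin{align}
\phi_\varepsilon(y):=\frac{\phi(p)-\nabla V(x)}{\varepsilon}&=Mz_\varepsilon(y)+o(1),\label{eq:slope}\\
V(x+\varepsilon v)-f_p(x+\varepsilon v)&=\tfrac12\varepsilon^2\,|L(v-z_\varepsilon(y))|^2+o(\varepsilon^2).\label{eq:regret}
\end{align}
The maps $\phi_\varepsilon$ are locally uniformly bounded. Each $D_{y_i}\phi_\varepsilon$ is positive semidefinite, and integration by parts bounds the mass of its trace on compact sets. By compactness for functions of bounded variation, $\phi_\varepsilon$ converges almost everywhere along a sequence $\varepsilon\to0$. Let $z_0(y)$ be the limit of $z_\varepsilon(y)$ along a fixed free ultrafilter on that sequence. Then $z_0$ is defined everywhere, is symmetric, and takes values in the convex hull of its arguments. By \eqref{eq:slope}, $\phi_\varepsilon\to Mz_0$ almost everywhere along the sequence, and hence in distributions. By \eqref{eq:regret} and strategy-proofness,
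\[
|Ly_i-Lz_0(y)|\le|Ly_i-Lz_0(y_i',y_{-i})|\qquad\forall\,y,\ i,\ y_i'.
\]

For any map $\sigma:\R^r\to\R^d$ with $L\circ\sigma$ the identity, the rule
\[
G_\sigma(b_1,\ldots,b_N):=Lz_0(\sigma(b_1),\ldots,\sigma(b_N))
\]
therefore satisfies the hypotheses of (C). So $r=2$, $N$ is odd, and $G_\sigma$ is a coordinatewise median. Fix one $\sigma$. Changing it at finitely many points leaves $G_\sigma$ unchanged on a dense set, hence everywhere, because both rules are continuous. It follows that $Lz_0(y)=G_\sigma(Ly_1,\ldots,Ly_N)$ whenever the $Ly_i$ are distinct. Let $v_1,v_2$ be the rows of $L$ in orthonormal coordinates along the axes of this median. Then, for almost every $y$,
\[
Mz_0(y)=\sum_{s=1}^2\med\{v_s\cdot y_1,\ldots,v_s\cdot y_N\}\,v_s.
\]
The derivative of the right side in $y_1$ is
\begin{equation}\label{eq:median}
\sum_{s=1}^2\one\{\kappa(v_s,w)=(N+1)/2\}\,v_s\otimes v_s,\qquad w_j=y_j-y_1.
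\end{equation}
On the other hand, by dilation invariance, $\langle D_{y_1}\phi_\varepsilon,\eta(y_1)\rho(w)\rangle$ equals the left side of \eqref{eq:lebesgue}. Hence $P(x,\cdot)$ equals \eqref{eq:median} almost everywhere, which proves \eqref{eq:pointwise}.

For a Borel version of $P$, \eqref{eq:pointwise} is a Borel condition on $x$ and the parameters. By the measurable selection theorem, the parameters can be chosen $\nu$-measurably. Each value of $\kappa(e_s,\cdot)$ is taken on a set of positive measure, so $\alpha_{s,k}(x)\le\tr M(x)$. The measures
\[
\lambda_k(dx,de):=\frac12\sum_{s=1}^2\bigl[\alpha_{s,k}(x)\,\delta_{e_s(x)}(de)+\alpha_{s,N+1-k}(x)\,\delta_{-e_s(x)}(de)\bigr]\,\nu(dx)
\]
have the required properties.
\end{proof}

\subsection{From Local Votes to Hyperplanes}

A key step in \citet[Lemma 1]{chen2026} shows that a decision boundary contained in a hyperplane fills its section of the belief space. The next lemma plays the same role for measures. The \emph{lift} of a signed Radon measure $\tau$ on $\cH$ is the measure $\tau^\uparrow$ on $\Omega\times\Sp$ given by
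\[
\int\psi\,d\tau^\uparrow:=\int_{\cH}\int_{\Omega\cap\{h=0\}}\psi(x,\nabla h)\,dx\,d\tau(h),
\]
where the inner integral uses $(d-1)$-dimensional volume.

\begin{lemma}\label{lem:global}
There are nonnegative Radon measures $\lambda_*$ on $\Omega\times\Sp$ and $\mu_1,\ldots,\mu_N$ on $\cH$ such that $\lambda_k=\lambda_*+\mu_k^\uparrow$ for all $k$.
\end{lemma}

\begin{proof}
Fix a test function $\eta$ and indices $l,m,n$. Let $\beta_k$ be the marginal on $\Sp$ of the finite signed measure
\[
e^l\,(e^m\partial_n\eta-e^n\partial_m\eta)\,\lambda_k.
\]
Reflection carries $\beta_k$ to $\beta_{N+1-k}$. By \eqref{eq:flags} and the third identity in \eqref{eq:pde},
\begin{equation}\label{eq:beta}
\sum_k\int\widehat\rho_k\,d\beta_k=0\qquad\text{for every test function }\rho.
\end{equation}
We claim that $\beta_1=\cdots=\beta_N$. This is trivial if $d=1$, so let $d\ge2$. For sign vectors $s=(s_2,\ldots,s_N)$, there is a unique expansion
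\[
\beta_{1+\#\{j\mid s_j=1\}}=\sum_{I\subseteq\{2,\ldots,N\}}\gamma_I\prod_{j\in I}s_j
\]
with signed measures $\gamma_I$. Reflection multiplies $\gamma_I$ by $(-1)^{|I|}$. Fix $I\ne\varnothing$, and take $\rho=\prod_j\rho^{(j)}(w_j)$, where $\rho^{(j)}$ is odd for $j\in I$, and is even with integral one for $j\notin I$. Then \eqref{eq:beta} becomes
\[
\int\prod_{j\in I}R_j\,d\gamma_I=0,\qquad R_j(e):=\int\sign(e\cdot v)\,\rho^{(j)}(v)\,dv.
\]
Integration against $\sign(e\cdot v)$ on the sphere multiplies each spherical harmonic of odd degree by a nonzero constant \citep[Section 3.4]{groemer1996}. Taking $\rho^{(j)}$ to be such a harmonic times a radial bump, we see that the possible $R_j$ span a dense subspace of the odd continuous functions. Thus $\gamma_I$ annihilates every product of $|I|$ odd continuous functions. These products span all continuous functions of parity $(-1)^{|I|}$: multiply such a function by $(\sum_le^le^l)^{|I|-1}=1$, expand, and absorb one factor from each square into the function. Since $\gamma_I$ has that parity, $\gamma_I=0$. This proves the claim.

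The claim holds for every $l$, so for all continuous $\chi$ on $\Sp$,
\[
\int\chi(e)\,(e^m\partial_n\eta-e^n\partial_m\eta)\,d(\lambda_k-\lambda_1)=0.
\]
That is, all derivatives of $\lambda_k-\lambda_1$ in $x$ in directions orthogonal to $e$ vanish. These are the directions along the fibers of the map from $\Omega\times\Sp$ onto $\cH$ that sends $(x,e)$ to the function $y\mapsto e\cdot(y-x)$. In local coordinates consisting of $h$ and orthonormal coordinates on $\{h=0\}$, the measure $\lambda_k-\lambda_1$ is therefore the product of a measure in $h$ and Lebesgue measure. Each fiber $\Omega\cap\{h=0\}$ is convex, hence connected, so the measure in $h$ does not depend on the chart. Thus $\lambda_k-\lambda_1=\tau_k^\uparrow$ for a signed Radon measure $\tau_k$ on $\cH$.

Let $\tau_*:=\min_k\tau_k$ in the lattice of measures, and put $\mu_k:=\tau_k-\tau_*\ge0$. Lifting commutes with minima, as one sees by taking densities with respect to a common measure. Hence $\lambda_*:=\lambda_1+\tau_*^\uparrow=\min_k\lambda_k\ge0$.
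\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Take the measures from Lemma~\ref{lem:global}. Move the mass of $\mu_k$ at functions with $h(o)>0$ to $\mu_{N+1-k}$ at $-h$. This leaves \eqref{eq:flags} unchanged and puts all the $\mu_k$ on $\cH_o$. Set $\mu:=\sum_k\mu_k$, and define $g_p$ by the right side of \eqref{eq:quota} with $\zeta_0=0$. The map $g$ is locally bounded and anonymous, and satisfies the incentive inequalities.

\emph{Step 1: the remainder is a sum of one-agent terms.} The derivative in $p_1$ of the indicator in \eqref{eq:quota} is $\nabla h$ times volume on $\{h=0\}$ when exactly $k-1$ other agents favor $h$, and is zero otherwise. So the derivative in $p_1$ of the slope of $g$ is precisely the contribution of the $\mu_k^\uparrow$ to \eqref{eq:flags}. The corresponding derivative for $f-g$ is
\[
Q(dp_1)\,dp_{-1},\qquad Q(dx):=\int_{\Sp}e\otimes e\;\lambda_*(dx,de)\succeq0.
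\]
Averaging $(f_p-g_p)(p_1)$ over $p_{-1}$ against a smooth, compactly supported probability density gives a continuous function $U$ with $D^2U=Q$. Hence $U$ is convex. Let $\ell_x$ be an affine function supporting $U$ at $x$. The slope of $f_p-g_p-\sum_i\ell_{p_i}$ has zero derivative in $p_1$ and, by anonymity, in every $p_i$. By \eqref{eq:env}, so does its intercept. There is therefore an affine $\zeta_0$ such that, for almost every $p$,
\begin{equation}\label{eq:almost}
f_p=\widetilde f_p:=\zeta_0+g_p+\sum_i\ell_{p_i}.
\end{equation}

\emph{Step 2: equality at regular profiles.} Put $\widetilde V:=\zeta_0+\int h^+d\mu+NU$. If $\widetilde V$ is differentiable at $x$, then so is $U$, and $\mu\{h\mid h(x)=0\}=0$. In that case $\widetilde f$ is continuous at $(x,\ldots,x)$, and $\widetilde f_{(x,\ldots,x)}(x)=\widetilde V(x)$. Approaching this profile through profiles that satisfy \eqref{eq:almost}, and using \eqref{eq:eff}, we get $\widetilde V(x)=V(x)$. By continuity, $\widetilde V=V$.

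For almost every $p_{-1}$, the convex functions $p_1\mapsto f_p(p_1)$ and $p_1\mapsto\widetilde f_p(p_1)$ agree almost everywhere, hence everywhere. The second is an affine function plus $U$ plus a part of $\int h^+d\mu$, so it is differentiable at regular beliefs. Its supporting function there is unique. Thus \eqref{eq:almost} holds for every regular $p_1$ and almost every $p_{-1}$. Fixing a regular $p_1$ and repeating the argument for agents $2,\ldots,N$ proves \eqref{eq:almost} at every regular profile.

\emph{Step 3: $U$ has at most two affine pieces.} Apply \eqref{eq:eff} to a regular profile $(x,y,\ldots,y)$. Each term of \eqref{eq:almost} is at most the corresponding term of $\widetilde V$, so $\ell_x(z)=\ell_y(z)=U(z)$ for some $z\in[x,y]$. Hence $U=\max\{\ell_x,\ell_y\}$ on $[x,y]$. Taking limits, $U$ has at most two affine pieces on every segment in $\Omega$.

For regular $x$, let $C_x:=\{z\in\Omega\mid U(z)=\ell_x(z)\}$, which is convex and relatively closed. Since $U$ is differentiable at $x$, each line through $x$ meets $C_x$ in a neighborhood of $x$ in that line. So $x$ is interior to $C_x$. If a segment with both endpoints in $\Omega\setminus C_x$ met $C_x$, a small translate would pass through the interior of $C_x$ and carry at least three pieces. Thus $\Omega\setminus C_x$ is convex too. By separation, $C_x$ is $\Omega$ or the intersection of $\Omega$ with a closed halfspace.

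If $U$ is not affine, choose regular $x,y$ with $\ell_x\ne\ell_y$. The sets $C_x$ and $C_y$ have disjoint interiors and share a point of $\Omega$, so their halfspaces are opposite. In all cases, then, $U$ is an affine function plus $\alpha h^+$ for some $\alpha\ge0$ and $h\in\cH_o$. At regular profiles, $\sum_i\ell_{p_i}$ equals a fixed affine function plus $\alpha\,\#\{i\mid h(p_i)>0\}\,h$. Add $\alpha\delta_h$ to every $\mu_k$ and adjust $\zeta_0$. Then $V=\widetilde V$ becomes \eqref{eq:dec}, and \eqref{eq:almost} becomes \eqref{eq:quota}.
\end{proof}

\section{Equivalence between Rank One and Quasi-concavity}

Suppose $A$ is a compact interval or the vertex set of a finite tree. The problem is \emph{quasi-concave (QCC)} on $A$ if
\begin{equation}\label{eq:qcc}
u(b,x)\ge\min\{u(a,x),u(c,x)\}\qquad\forall x\in\Omega
\end{equation}
whenever $b$ lies on the path from $a$ to $c$. For an interval or a finite path, with $\Omega$ the set of full-support beliefs, this is the definition of \citet{chen2026}. On a tree, it is a weak form of the single-peakedness of \citet{demange1982}.

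\begin{lemma}\label{lem:qcc}
A QCC problem has rank at most one.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:main}, it suffices to give an admissible rule for two agents. We use the familiar median with one fixed ballot \citep{moulin1980,schummer2002}. Choose a root in $A$. By QCC, the set of optimal actions at $x$ is a closed subinterval or a subtree. Let $a^*(x)$ be its element nearest the root. At the profile $(x,y)$, choose the last common action $b$ of the paths from the root to $a^*(x)$ and to $a^*(y)$.

This rule is anonymous. Any report of the first agent yields an action $c$ on the path from the root to $a^*(y)$, and $b$ lies on the path from $a^*(x)$ to $c$. So \eqref{eq:qcc} gives strategy-proofness. If $b$ were optimal nowhere on $[x,y]$, then by upper hemicontinuity the optimal actions along that segment would stay in one branch at $b$. But $b$ lies on the path from $a^*(x)$ to $a^*(y)$. Hence \eqref{eq:eff} holds.
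\end{proof}

For the converse, let $A$ be arbitrary and fix a decomposition $\mu$ of rank at most one. If $a$ is uniquely optimal at a belief $x_a$, then $x_a$ is regular and
\[
u(a,\cdot)=\zeta_0+\int_{S_a}h\,d\mu,\qquad S_a:=\{h\in\supp\mu\mid h(x_a)>0\}.
\]
Each $S_a$ has finite measure. We identify sets that differ by a $\mu$-null set, and so may ignore the functions that vanish at any of finitely many regular beliefs. For three such actions, say that $b$ is \emph{between} $a$ and $c$ if $S_a\triangle S_b$ and $S_b\triangle S_c$ are disjoint.

\begin{lemma}\label{lem:between}
If $b$ is between $a$ and $c$, then \eqref{eq:qcc} holds.
\end{lemma}

\begin{proof}
Orient the functions in $S_a\triangle S_b$ and $S_b\triangle S_c$ to be positive at $x_c$. Their integrals over these two sets are then $u(b,\cdot)-u(a,\cdot)$ and $u(c,\cdot)-u(b,\cdot)$. If \eqref{eq:qcc} fails at $x$, there are $h_1$ in the first set and $h_2$ in the second with $h_1(x)<0<h_2(x)$. At $x_a,x_b,x_c,x$, the pair $(h_1,h_2)$ has signs $(-,-)$, $(+,-)$, $(+,+)$, $(-,+)$. So $h_1$ and $h_2$ cross, a contradiction.
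\end{proof}

\subsection{Finite Action Space}

The hypothesis below is the one that \citet{chen2026} imposes on finite problems.

\begin{proposition}\label{prop:finite}
Let $A$ be finite, with every action uniquely optimal at some belief in $\Omega$, and let $N$ be even. An admissible rule exists if and only if the problem is QCC on some tree with vertex set $A$.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:qcc} and Proposition~\ref{prop:main}. For necessity, take $\mu$ of rank at most one. No function in $\supp\mu$ vanishes at a belief near which $V$ is affine. Its zero set must therefore be one of the finitely many hyperplanes on which two actions tie. Finitely many noncrossing hyperplanes divide $\Omega$ into regions whose adjacency graph is a tree, with one edge for each hyperplane. By \eqref{eq:dec}, $V$ equals a different affine function on each region. By hypothesis, the regions thus correspond bijectively to the actions. If $b$ lies on the path from $a$ to $c$, no hyperplane separates its region from both of theirs. So $b$ is between $a$ and $c$, and Lemma~\ref{lem:between} applies.
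\end{proof}

\subsection{Continuous Action Space}

\begin{proposition}\label{prop:continuous}
Let $A$ be a compact convex subset of a Euclidean space, with every action in its relative interior $A^\circ$ uniquely optimal at some belief in $\Omega$, and let $N$ be even. An admissible rule exists if and only if $A$ is an interval (possibly a point) and the problem is QCC.
\end{proposition}

\begin{proof}
Again only necessity remains, so take $\mu$ of rank at most one. As $b'\to b$ in $A^\circ$,
\[
\int_{S_b\triangle S_{b'}}|h(x_b)|\,d\mu=u(b,x_b)-u(b',x_b)\longrightarrow0.
\]
Since $h(x_b)\ne0$ almost everywhere, it follows that
\begin{equation}\label{eq:cont}
\mu\bigl((S_b\triangle S_{b'})\cap T\bigr)\longrightarrow0\qquad\text{whenever }\mu(T)<\infty.
\end{equation}

Let $\gamma:[0,1]\to A^\circ$ be a continuous injective path from $a$ to $c$. We claim that every action on it is between $a$ and $c$. Put $T:=S_a\triangle S_c$ and $D_b:=(S_a\triangle S_b)\cap(S_b\triangle S_c)$. Suppose $\mu(D_b)>0$. By \eqref{eq:cont}, $\mu(D_b\cap D_{b'})>0$ for all $b'$ near $b$. Some function in $\supp\mu$ then strictly separates $\{x_b,x_{b'}\}$ from $\{x_a,x_c\}$. Any function that strictly separated both $x_a$ from $x_c$ and $x_b$ from $x_{b'}$ would cross it. Hence $S_b\cap T=S_{b'}\cap T$.

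Thus $\{t\mid\mu(D_{\gamma(t)})>0\}$ is an open subset of $(0,1)$ on which $S_{\gamma(t)}\cap T$ is locally constant. Suppose it has a component $(t_0,t_1)$. By \eqref{eq:cont}, the sets $S_{\gamma(t_0)}$ and $S_{\gamma(t_1)}$ agree on $T$. Outside $T$ both agree with $S_a$, because $\gamma(t_0)$ and $\gamma(t_1)$ are between $a$ and $c$. These two distinct actions then have the same payoff function, contrary to unique optimality. This proves the claim.

If $A$ had dimension at least two, we could take noncollinear $a,b,c\in A^\circ$ and apply the claim to two polygonal paths. Then $b$ would be between $a$ and $c$, and $a$ between $b$ and $c$. Since $S_a\triangle S_b\subseteq(S_a\triangle S_c)\cup(S_b\triangle S_c)$, this forces $S_a=S_b$, again contrary to unique optimality. So $A$ is an interval. The claim and Lemma~\ref{lem:between} give QCC on $A^\circ$, and continuity extends it to $A$.
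\end{proof}

\section{Relation to Scoring Rules and the Ranking of Experiments}

Suppose the committee must announce a probability forecast, which is rewarded by a strictly proper scoring rule. Then $V$ is strictly convex. With two states, $V$ is a mixture of values of binary decisions \citep{schervish1989}, and no two of these cross. With more states, the possibilities are narrow.

\begin{proposition}\label{prop:scores}
Let $\Omega$ be the set of full-support beliefs, and let $V$ be strictly convex. With four or more states, there is no admissible rule for any $N\ge2$. With three states, there is none for even $N$.
\end{proposition}

\begin{proof}
Take a decomposition $\mu$ from Proposition~\ref{prop:main}. It is nonzero. If it has no crossing, then $V$ is affine on the zero set in $\Omega$ of any $h\in\supp\mu$, since no function in the support changes sign there. This forces $d=1$. Otherwise $N$ is odd and some $h_1,h_2\in\supp\mu$ cross. By the rank bound, any function in the support that vanishes somewhere on $\Omega\cap\{h_1=h_2=0\}$ vanishes on all of it. So $V$ is affine on this set of dimension $d-2$, which forces $d=2$.
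\end{proof}

The remaining case, with three states and odd $N$, does occur. The sum of two decompositions of rank at most one has rank at most two, since two of any three decisions come from the same summand. This covers the quadratic score, whose value function is a sum of two convex functions of one affine coordinate each. It also covers the logarithmic score, when beliefs and feasible forecasts are bounded away from the boundary and every belief is a feasible forecast. There the chain rule for entropy supplies the two summands. The resulting rule takes the median probability of one state, and the median probability of a second state conditional on the first not occurring.

Rank two also permits a continuum of hyperplanes through one flat. Let $A$ be the unit circle, let $\Omega\subset\R^2$ contain the origin, and let $u(a,x)=a\cdot x$. Then $V(x)=|x|=\frac12\int_{\Sp}(e\cdot x)^+\,de$. Majority voting on all lines through the origin is admissible for every odd $N$. When the origin lies in the convex hull of the reports, the outcome may be a lottery.

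Finally, consider the ranking of experiments studied by \citet{chen2025}. It requires every linear function of the posterior under one experiment to dominate the same function under the other in the convex order. For posteriors in $\Omega$, this orders the expectations of each $h^+$, and hence, by \eqref{eq:dec}, those of $V$. By Proposition~\ref{prop:rules}, this ranking orders the value of information in every decision problem for which some committee of two or more agents has an admissible rule.

\begin{thebibliography}{99}

\bibitem[Alberti(1993)]{alberti1993}
Alberti, G. (1993): ``Rank One Property for Derivatives of Functions with Bounded Variation,'' \emph{Proceedings of the Royal Society of Edinburgh A}, 123, 239--274.

\bibitem[Barber\`a et~al.(1998)]{barbera1998}
Barber\`a, S., A. Bogomolnaia, and H. van der Stel (1998): ``Strategy-Proof Probabilistic Rules for Expected Utility Maximizers,'' \emph{Mathematical Social Sciences}, 35, 89--103.

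\bibitem[Barber\`a et~al.(1997)]{barbera1997}
Barber\`a, S., J. Mass\'o, and A. Neme (1997): ``Voting under Constraints,'' \emph{Journal of Economic Theory}, 76, 298--321.

\bibitem[Chatterji et~al.(2013)]{chatterji2013}
Chatterji, S., R. Sanver, and A. Sen (2013): ``On Domains That Admit Well-Behaved Strategy-Proof Social Choice Functions,'' \emph{Journal of Economic Theory}, 148, 1050--1073.

\bibitem[Chatterji and Zeng(2022)]{chatterji2022}
Chatterji, S., and H. Zeng (2022): ``A Taxonomy of Non-dictatorial Unidimensional Domains,'' arXiv:2201.00496.

\bibitem[Chen(2025)]{chen2025}
Chen, K. (2025): ``Ranking Statistical Experiments via the Linear Convex Order and the Lorenz Zonoid: Economic Applications,'' working paper.

\bibitem[Chen(2026)]{chen2026}
Chen, K. (2026): ``Quasi-Concavity, Convexity of Optimal Actions, and the Local Single-Crossing Property,'' arXiv preprint, January.

\bibitem[Chen and Wang(2026)]{chenwang2026}
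Chen, S., and P. Wang (2026): ``Strategy-Proof Choice on Strictly Convex Frontiers,'' arXiv:2609.26302.

\bibitem[Demange(1982)]{demange1982}
Demange, G. (1982): ``Single-Peaked Orders on a Tree,'' \emph{Mathematical Social Sciences}, 3, 389--396.

\bibitem[Gibbard(1977)]{gibbard1977}
Gibbard, A. (1977): ``Manipulation of Schemes That Mix Voting with Chance,'' \emph{Econometrica}, 45, 665--681.

\bibitem[Groemer(1996)]{groemer1996}
Groemer, H. (1996): \emph{Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge University Press.

\bibitem[Kim and Roush(1984)]{kim1984}
Kim, K. H., and F. W. Roush (1984): ``Nonmanipulability in Two Dimensions,'' \emph{Mathematical Social Sciences}, 8, 29--43.

\bibitem[Moulin(1980)]{moulin1980}
Moulin, H. (1980): ``On Strategy-Proofness and Single Peakedness,'' \emph{Public Choice}, 35, 437--455.

\bibitem[Nehring and Puppe(2007)]{nehring2007}
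Nehring, K., and C. Puppe (2007): ``Efficient and Strategy-Proof Voting Rules: A Characterization,'' \emph{Games and Economic Behavior}, 59, 132--153.

\bibitem[Peters et~al.(1992)]{peters1992}
Peters, H., H. van der Stel, and T. Storcken (1992): ``Pareto Optimality, Anonymity, and Strategy-Proofness in Location Problems,'' \emph{International Journal of Game Theory}, 21, 221--235.

\bibitem[\emph{Rows and Columns}(2026)]{rows2026}
``Rows and Columns: Gibbard's Theorems on Restricted Domains'' (2026), arXiv:2612.31716.

\bibitem[Schervish(1989)]{schervish1989}
Schervish, M. J. (1989): ``A General Method for Comparing Probability Assessors,'' \emph{Annals of Statistics}, 17, 1856--1879.

\bibitem[Schummer and Vohra(2002)]{schummer2002}
Schummer, J., and R. V. Vohra (2002): ``Strategy-Proof Location on a Network,'' \emph{Journal of Economic Theory}, 104, 405--428.

\bibitem[Villani(2009)]{villani2009}
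Villani, C. (2009): \emph{Optimal Transport: Old and New}, Springer.

\end{thebibliography}

\end{document}
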